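# Cycle Bases That Detect Zero Duality Gap for Optimal Power Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sojoudi and Lavaei have proposed to test the optimal power flow (OPF) problem for zero duality gap with a relaxation that imposes positive semidefiniteness only on the lines and on the cycles of an arbitrary cycle basis. This work shows that the choice of basis matters. Call a basis *faithful* if its relaxation is as strong as the full semidefinite relaxation for all data. It is first proved that every network has a faithful basis, formed by the fundamental cycles of any depth-first search tree. The spanning trees that give faithful bases are characterized by a condition checkable in polynomial time. All bases of a network are faithful if and only if the network is series–parallel. Every other topology has a basis and data, with passive lines, for which the duality gap is zero but goes undetected. Furthermore, for 2-connected planar networks with bounded degrees and mesh lengths, the cycle length needed in a faithful basis is within constant factors of the treewidth. For 2-connected networks with bounded degrees, planar or not, this length is bounded if and only if the treewidth is bounded and cycles of bounded length span the cycle space. Finally, deciding whether an arbitrary basis is faithful is coNP-hard.

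## I. INTRODUCTION

The optimal power flow (OPF) problem seeks the cheapest way to supply the loads of a power network within its physical limits. The problem is nonconvex, but it becomes a semidefinite program (SDP) once the matrix of voltage products is replaced by an arbitrary positive semidefinite matrix [2], [3]. If this relaxation has a rank-one solution, then the duality gap is zero and OPF is solved globally.

For a large network, the matrix constraint has to be split into small ones. The papers [5] and [6] use the cliques of a chordal extension of the network, which loses nothing by the completion theorem of [4]. Sojoudi and Lavaei [1] use the lines and the cycles of a cycle basis instead. Theorem 2 of [1] states that, for an arbitrary basis, the duality gap is zero if and only if this relaxation has a solution whose small matrices all have rank one.

Cycle bases have been widely used since then (see the survey [9]). The paper [7] generates cuts from cycles and reports bounds close to the SDP bound. The preprint [8] asserts that the cliques of the network, together with a basis of short chordless cycles, reproduce the SDP bound exactly. The closest theoretical result is that of [10], which determines the graphs on which a real partial matrix can be completed whenever each clique and each cycle can be completed separately. The relaxation of [1] is of a different kind: it is complex, it uses only a basis, and its cycles share their unknown entries.

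The present paper asks which cycle bases can be used in [1], a question that does not appear to have been raised. The "only if" part of [1, Theorem 2] turns out to fail for some bases, already on four buses. That theorem holds for all bases and data exactly on series–parallel networks. It holds on every network if the basis comes from a depth-first search, and all spanning trees with this property are determined here. Since a depth-first search may produce long cycles, suitable bases with short cycles are also constructed for 2-connected networks of bounded degree. In the planar case with bounded mesh lengths, their length is optimal up to a constant factor. For arbitrary bases, the question is shown to be coNP-hard.

Several ideas are borrowed. Depth-first search is used in [11] to bound treewidth by cycle length, and rerouting a cycle through the rest of a graph is a classical device (see, e.g., [12]). Lemma 4 combines the tree-partitions of [13] with a cycle-space argument from [14]–[16]. Lemma 3 uses the standard gadget that crosses two wires through their sum, in the spirit of [17]. Theorem 5 uses a Helly argument, as is familiar for real completion problems, and the hardness of satisfying constraints with short lists of labels (see [18]).

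*Notation 1:* The imaginary unit is $\mathrm{i}$, the conjugate transpose is $^*$, and $\succeq 0$ means positive semidefinite. The principal submatrix of $\mathbf W$ on an index set $X$ is $\mathbf W(X)$. The standard basis vectors are $e_1,e_2,\dots$. A vertex set is called connected if it induces a connected subgraph. Standard facts about minors and planar duality can be found in [19].

## II. PROBLEM FORMULATION

Consider a power network whose graph $\mathcal G=(\mathcal N,\mathcal L)$ is simple and connected, with buses $\mathcal N=\{1,\dots,n\}$ and $n\ge2$. The line $(l,m)$ has admittance $y_{lm}=g_{lm}-b_{lm}\mathrm i$, where $g_{lm},b_{lm}\ge0$. Bus $k$ has a shunt $y_{kk}$, a load $P_{D_k}+Q_{D_k}\mathrm i$ and a convex cost $f_k$. Let a Hermitian matrix $\mathbf W$ stand for $\mathbf V\mathbf V^*$, where $\mathbf V$ is the voltage vector, and put $S_{lm}=(W_{ll}-W_{lm})y_{lm}^*$.

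**OPF:** Minimize $\sum_k f_k(P_{G_k})$ over $\mathbf W$, $\mathbf P_G$ and $\mathbf Q_G$, subject to

$$P_k^{\min}\le P_{G_k}\le P_k^{\max},\qquad Q_k^{\min}\le Q_{G_k}\le Q_k^{\max}\tag{1a}$$

$$(V_k^{\min})^2\le W_{kk}\le (V_k^{\max})^2,\qquad \mathrm{Re}\{S_{lm}\}\le P_{lm}^{\max}\tag{1b}$$

$$W_{kk}y_{kk}^*+\sum_{m:(k,m)\in\mathcal L}S_{km}=P_{G_k}-P_{D_k}+(Q_{G_k}-Q_{D_k})\mathrm i\tag{1c}$$

$$\mathbf W\succeq0,\qquad \mathrm{rank}\{\mathbf W\}=1\tag{1d}$$

for all buses and lines.

The *data* are the admittances, loads, limits and costs, with $V_k^{\min}>0$. Unlike in [1], the two directions of a line may have different limits. This freedom is used only in Lemma 1(ii). *Load over-satisfaction* means that the real and imaginary parts of (1c) are imposed with "$\le$".

Fix a cycle basis of $\mathcal G$. The cycle space may be taken over the reals or over the binary field, and all results hold in both cases. The *blocks* of the basis are the bus sets of its cycles and of the lines. The following relaxations are those of [1].

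**ROPF 1:** Replace (1d) with $\mathbf W\succeq0$.

**ROPF 2:** Replace (1d) with $\mathbf W(X)\succeq0$ for every block $X$.

Note that $W_{lm}$ is a single variable common to all blocks containing $l$ and $m$, even if $(l,m)$ is not a line.

In line with [1, Theorem 1], the duality gap is said to be zero if ROPF 1 has an optimal solution of rank one. The *rank test* of [1, Theorem 2] declares the gap to be zero exactly when ROPF 2 has an optimal solution with $\mathrm{rank}\{\mathbf W(X)\}=1$ for every block $X$.

*Definition 1:* Two Hermitian matrices *match* on a graph if they agree on the diagonal and on the edges. A family of vertex sets is *faithful* for the graph if every Hermitian matrix that is positive semidefinite on each of these sets matches a positive semidefinite matrix. A cycle basis is faithful if its blocks are faithful for $\mathcal G$.

A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The *treewidth* is the least possible size of the largest bag, minus one. The completion theorem will be used in the following form.

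*Fact 1 ([4]):* The bags of a tree decomposition form a faithful family. Equivalently, the cliques of any chordal supergraph do.

The aim is to decide which bases are faithful and how short their cycles can be.

## III. MAIN RESULTS

### A. Faithful Bases and Zero Duality Gap

The first lemma shows that Definition 1, which involves no electrical data, captures the equivalence of the two relaxations.

*Lemma 1:* The following statements hold:

i) If the basis is faithful, then ROPF 1 and ROPF 2 have the same optimal value and the rank test is correct, for all data, with or without load over-satisfaction.

ii) If the basis is not faithful and over-satisfaction is not allowed, then for any admittances with $g_{lm},b_{lm}>0$ there are loads and limits that make ROPF 2 feasible and ROPF 1 infeasible.

*Proof:* Constraints (1a)–(1c) do not distinguish between matching matrices, so the optimal values in Part (i) are equal. A rank-one optimal solution of ROPF 1 is therefore optimal for ROPF 2, and its blocks have rank one. Conversely, an optimal solution of ROPF 2 with rank-one blocks matches an optimal solution of ROPF 1. The latter is the Gram matrix of nonzero vectors that are parallel across every line. Since $\mathcal G$ is connected, it has rank one.

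For Part (ii), let $\mathbf W$ be positive semidefinite on every block and match no positive semidefinite matrix. If $W_{kk}=0$, then $W_{km}=0$ on every line at $k$, and raising $W_{kk}$ to 1 preserves both properties. Indeed, in a positive semidefinite match of the new matrix, row and column $k$ could be set to zero. Hence, assume that the diagonal is positive.

Fix all generations at zero and the voltage magnitudes at $\sqrt{W_{kk}}$. Let each $P_{lm}^{\max}$ be the value of $\mathrm{Re}\{S_{lm}\}$ at $\mathbf W$, and choose the loads so that (1c) holds. Then $\mathbf W$ is feasible for ROPF 2. At a feasible point of ROPF 1, constraint (1c) forces every flow limit to be tight. Moreover,

$$\begin{aligned}\mathrm{Re}\{S_{lm}\}&=g_{lm}(W_{ll}-\mathrm{Re}\,W_{lm})+b_{lm}\mathrm{Im}\,W_{lm}\\ \mathrm{Re}\{S_{ml}\}&=g_{lm}(W_{mm}-\mathrm{Re}\,W_{lm})-b_{lm}\mathrm{Im}\,W_{lm}\end{aligned}\tag{2}$$

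so the two flows determine $W_{lm}$. Such a point would match $\mathbf W$, which is impossible. ■

The instances of Part (ii) are infeasible. The next obstruction produces instances with zero duality gap.

*Definition 2:* A *triad* consists of three disjoint connected vertex sets $U_1,U_2,U_3$, every two of which are joined by an edge. A family of sets *misses* the triad if none of its members meets all three sets.

*Lemma 2:* Suppose that the blocks miss a triad. Then there are data for which the duality gap is zero, but the optimal value of ROPF 2 is strictly less than that of OPF, with or without load over-satisfaction. These data have $g_{lm},b_{lm}>0$, no shunts, unit voltage magnitudes, increasing linear costs and no power limits. In particular, the basis is not faithful.

*Proof:* Pick a line between every two sets of the triad, and join the ends of these lines inside the sets. This gives a directed cycle $C$ of some length $q$, which traverses $U_1,U_2,U_3$ in turn. Let $\beta=1/(2n)$ and $\varepsilon>0$. For a Hermitian matrix $\mathbf M$ with unit diagonal, define

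$$J(\mathbf M)=\sum_{(l,m)\in C}\big(1-\mathrm{Re}\,M_{lm}-\beta\,\mathrm{Im}\,M_{lm}\big)+\varepsilon\sum_{\text{other lines}}\big(1-\mathrm{Re}\,M_{lm}\big).\tag{3}$$

The first sum equals $\mathrm{trace}\{\mathbf A\,\mathbf M(C)\}$ for a Hermitian circulant matrix $\mathbf A$ with eigenvalues

$$1-\cos t+\beta\sin t=2\sin\tfrac t2\left(\sin\tfrac t2+\beta\cos\tfrac t2\right),\qquad t=\tfrac{2\pi j}{q},\quad 0\le j<q.$$

These are nonnegative because $\beta\le\tan(\pi/q)$. Thus $J(\mathbf M)\ge0$ whenever $\mathbf M\succeq0$, with equality at the all-ones matrix.

Put $\tau=\arctan\beta$ and define a Hermitian matrix $\widehat{\mathbf M}$ as follows. Its $(l,m)$ entry is 1 if $l$ and $m$ lie in the same set $U_j$, and is $e^{\tau\mathrm i}$ if $l\in U_j$ and $m\in U_{j+1}$ (indices modulo 3). The rows of the buses outside the triad are those of the identity matrix. Every block meets at most two sets of the triad, so $\widehat{\mathbf M}$ is positive semidefinite on it. For small $\varepsilon$,

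$$J(\widehat{\mathbf M})\le3\big(1-\sqrt{1+\beta^2}\big)+2\varepsilon|\mathcal L|<0.$$

It remains to realize $J$ as a generation cost. Write $J(\mathbf M)=\text{const}-\sum_{l>m}\mathrm{Re}\{c_{lm}M_{lm}\}$, where the sum runs over the lines and $c_{lm}\in\{1\pm\beta\mathrm i,\varepsilon\}$. Set

$$W_{lm}=M_{lm}e^{-(l-m)\mathrm i/n},\qquad a_{lm}=c_{lm}e^{(l-m)\mathrm i/n}.$$

The map $\mathbf M\mapsto\mathbf W$ is a conjugation by a diagonal unitary matrix, so it preserves the rank and positive semidefiniteness of principal submatrices. For $l>m$, the phase of $a_{lm}$ lies in $(0,1)$. Therefore

$$g_{lm}=\frac{\mathrm{Re}\,a_{lm}}{l+m},\qquad b_{lm}=\frac{\mathrm{Im}\,a_{lm}}{l-m}$$

are positive. Take $f_k(P_{G_k})=kP_{G_k}$ and arbitrary loads. By (1c) and (2), the total cost is

$$\text{const}-\sum_{l>m}\mathrm{Re}\{a_{lm}W_{lm}\}=\text{const}+J(\mathbf M).$$

Hence the all-ones matrix gives a rank-one optimum of ROPF 1, while $\widehat{\mathbf M}$ gives a cheaper point of ROPF 2. Over-satisfaction cannot lower either optimal value, because the costs are increasing. ■

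### B. Fundamental Bases

Let $\mathcal T$ be a spanning tree of $\mathcal G$. Each line outside $\mathcal T$ closes one cycle with $\mathcal T$, and these cycles form the *fundamental basis* of $\mathcal T$.

*Definition 3:* A *ring* around a subtree $\mathcal S$ of $\mathcal T$ is a cyclic sequence of $r\ge3$ distinct components of $\mathcal T-\mathcal S$ in which consecutive components are joined by a line of $\mathcal G$. Here $\mathcal T-\mathcal S$ is obtained by deleting the buses of $\mathcal S$.

*Theorem 1:* For the fundamental basis of $\mathcal T$, the following statements are equivalent:

i) The basis is faithful.

ii) The rank test is correct for all data.

iii) There is no ring around any subtree of $\mathcal T$.

iv) The graph $\widehat{\mathcal G}$, in which two buses are adjacent if they share a block, is chordal, and each of its cliques lies in a block.

Statement (ii) may be read with or without load over-satisfaction.

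*Proof:* Fact 1 gives (iv) ⇒ (i), and Lemma 1 gives (i) ⇒ (ii). The block of a non-tree line lies in the block of its fundamental cycle and can be ignored. Every remaining block is the bus set of a path in $\mathcal T$.

To prove (ii) ⇒ (iii), let $K_1,\dots,K_r$ be a ring around $\mathcal S$. Each $K_j$ is attached to the rest of $\mathcal T$ by a single line, so a path in $\mathcal T$ meets at most two of them. Hence the blocks miss the triad $K_1,\ K_2,\ K_3\cup\dots\cup K_r$. Take the data of Lemma 2.

If the rank test were correct, ROPF 2 would have an optimal solution $\mathbf W$ with rank-one blocks. Working along the tree, choose $\mathbf V$ so that $\mathbf V\mathbf V^*$ matches $\mathbf W$ on $\mathcal T$. A rank-one Hermitian matrix with positive diagonal is determined by its diagonal and its entries along a spanning path. Thus $\mathbf V\mathbf V^*$ agrees with $\mathbf W$ on every block. Then OPF attains the value of ROPF 2, contrary to Lemma 2.

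To prove (iii) ⇒ (iv), assume that (iv) fails. Then there are distinct buses $x_1,\dots,x_r$ and blocks $X_1,\dots,X_r$, with $r\ge3$ and cyclic indices, such that

$$X_j\cap\{x_1,\dots,x_r\}=\{x_j,x_{j+1}\}.\tag{4}$$

Indeed, if $\widehat{\mathcal G}$ has a chordless cycle of length at least four, take its vertices and blocks containing its edges. Otherwise, take a minimal clique $Y$ that lies in no block, three buses $x_1,x_2,x_3\in Y$, and blocks $X_j\supseteq Y\setminus\{x_{j+2}\}$.

By (4), the paths $X_h$ with $h\ne j-1,j$ avoid $x_j$ and connect all the other chosen buses. Hence every $x_j$ is a leaf of the smallest subtree containing $x_1,\dots,x_r$. Deleting these leaves gives a nonempty subtree $\mathcal S$, and the buses $x_j$ lie in distinct components $K_j$ of $\mathcal T-\mathcal S$.

The path $X_j$ runs from $K_j$ through $\mathcal S$ into $K_{j+1}$, so its ends lie in these two components. It has at least three buses and therefore comes from a fundamental cycle. The non-tree line of that cycle joins $K_j$ to $K_{j+1}$. Thus $K_1,\dots,K_r$ is a ring. ■

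Statement (iv) can be checked in polynomial time [20]. Statement (iii) shows how to repair the rank test on every topology.

*Corollary 1:* The fundamental basis of a depth-first search tree is faithful. In particular, every network has a faithful basis.

*Proof:* In such a tree, every line of $\mathcal G$ joins a bus to one of its ancestors. A component of $\mathcal T-\mathcal S$ that avoids the root consists of a bus and all its descendants, so no line joins two such components. However, every ring has two consecutive components that avoid the root. ■

### C. Series–Parallel Networks

A network is *series–parallel* if it has no $K_4$ minor, meaning that it has no four disjoint connected bus sets that are pairwise joined by lines. The bounded faces of a 2-connected plane network are called its *meshes*. Their boundaries form a cycle basis.

*Theorem 2:* The following statements are equivalent:

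i) Every cycle basis of $\mathcal G$ is faithful.

ii) The rank test is correct for every basis and all data.

iii) $\mathcal G$ is series–parallel.

If $\mathcal G$ is 2-connected and plane, they are also equivalent to the faithfulness of the mesh basis.

*Proof:* Lemma 1 gives (i) ⇒ (ii). For (ii) ⇒ (iii), let $U_0,\dots,U_3$ form a $K_4$ minor, enlarged so as to partition $\mathcal N$. Form $\mathcal T$ from spanning trees of the four sets and one line from $U_0$ to each of the others. Then $U_1,U_2,U_3$ is a ring around the tree on $U_0$, so (ii) fails by Theorem 1.

For (iii) ⇒ (i), Fact 1 reduces the task to the following claim. Given a connected series–parallel graph and a family of cycles spanning its cycle space, there is a tree decomposition in which every bag lies in a single bus, a line or a cycle of the family.

Use induction on the number of buses, the case of one bus being trivial. If there is a bridge, apply the claim to its two sides and join the decompositions through a bag formed by the bridge.

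Otherwise some bus $v$ has exactly two neighbors $a$ and $b$, since a simple graph of minimum degree at least three has a $K_4$ minor. The bus $v$ lies on a cycle, and hence on a cycle of the family, which contains $\{a,v,b\}$. Delete $v$ and add the line $(a,b)$ if it is absent. The new graph is a minor of the old one. Replacing the path $a,v,b$ by $(a,b)$ maps the old cycle space linearly onto the new one, and it sends each cycle either to zero or to a cycle on a subset of its buses. Apply the claim to the images of the family, and attach the bag $\{a,v,b\}$ to a bag containing $a$ and $b$.

Finally, let $\mathcal G$ be 2-connected and plane, with $U_0,\dots,U_3$ as above. No mesh meets all four sets, since a new vertex inside it would create a planar graph with a $K_5$ minor. Put $W_{lm}=1$ within each set and $W_{lm}=-1/2$ between different sets. This matrix is positive semidefinite on the union of any three sets, and hence on every block. A matching Gram matrix would give four unit vectors with pairwise inner products $-1/2$. Their sum would have squared norm $-2$. Thus the mesh basis is not faithful. ■

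### D. Faithful Bases with Short Cycles

ROPF 2 is useful only if its blocks are small. Throughout this subsection, assume that $\mathcal G$ is 2-connected, with maximum degree $\Delta$ and treewidth $w$. Define $\lambda(\mathcal G)$ as the least possible length of the longest cycle in a faithful basis. Two lemmas are needed to estimate this number.

*Lemma 3:* If $\mathcal G$ has a $3k\times3k$ grid minor with $k\ge3$, then $\lambda(\mathcal G)\ge k/2$.

*Proof:* Let $\boldsymbol\Gamma$ be the $k\times k$ matrix with unit diagonal and all other entries equal to $-1/(k-2)$. Its proper principal submatrices are positive semidefinite, but the sum of its entries is negative. Divide the grid into $3\times3$ tiles, and label the tile in row $h$ and column $j$ with the vectors

$$\begin{matrix}e_j&e_j&e_j\\ e_h&e_h+e_j&e_h\\ e_j&e_j&e_j\end{matrix}$$

Give each bus $l$ the label $\phi_l$ of the grid vertex into which it is contracted, or $\phi_l=0$ if it is deleted. Put $W_{lm}=\phi_l^*\boldsymbol\Gamma\phi_m$. A set of fewer than $k/2$ buses involves fewer than $k$ coordinates, so $\mathbf W$ is positive semidefinite on it. It suffices to show that $\mathbf W$ matches no Gram matrix.

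In a matching Gram matrix, adjacent buses with equal labels have equal vectors, because their difference has norm zero. Each tile therefore has five vectors: top, bottom, left, right and center. All inner products among the center, left and top vectors are prescribed by lines, and they force center = left + top. Likewise, center = right + top = left + bottom. Thus left = right and top = bottom.

Consequently, all tiles in row $h$ share one left vector $u_h$, and all tiles in column $j$ share one top vector $v_j$. These are unit vectors with $\langle u_h,v_j\rangle=\Gamma_{hj}$. Taking $h=j$ gives $u_j=v_j$. Hence $\boldsymbol\Gamma\succeq0$, a contradiction. ■

A *connected tree-partition* of a graph is a partition of its vertices into connected *parts* such that the pairs of parts joined by an edge form a tree.

*Lemma 4:* Let $\mathcal H$ be a connected multigraph with degrees at most $d$ and a tree decomposition with bags of size at most $k$. Assume that its cycles of length at most $p$ span its cycle space, where $d,k,p$ are positive integers. Then $\mathcal H$ has a connected tree-partition with parts of size at most $10d^2p^3k$, one of which is a single vertex.

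*Proof:* Call the cycles of length at most $p$ short. Let $K$ be a vertex set such that $K$ and its complement are nonempty and connected, and let $\partial K$ be the set of edges leaving $K$. A *crossing* is a maximal subpath in $K$ of a short cycle not contained in $K$. It *links* the two edges of $\partial K$ by which the cycle enters and leaves that subpath.

Any two edges of $\partial K$ are joined by a chain of links. To see this, let $E$ be a class of linked edges. The net number of times a cycle enters $K$ through $E$ is zero for short cycles, and hence for all cycles (modulo 2 in the binary case). If $E\ne\partial K$, the connectedness of both sides gives a cycle that enters $K$ once through $E$ and leaves it through $\partial K\setminus E$. This is a contradiction.

Put $\mu=8d^2p^2k$ and $q=2dp$, and suppose that $|\partial K|\le\mu$. Using at most $\mu-1$ crossings, one obtains a connected set $U\subseteq K$ with $|U|\le p\mu$ that contains the ends in $K$ of all edges of $\partial K$.

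There is a set $Z$ of at most $qk$ vertices such that each component of $\mathcal H-Z$ contains at most $|U|/q$ vertices of $U$. To find it, root the tree decomposition. Repeatedly take a lowest bag whose subtree contains more than $|U|/q$ remaining vertices of $U$, add this bag to $Z$, and discard the vertices of that subtree.

Start with $B=U$. As long as a vertex of $Z\setminus B$ is joined to $B$ by a path in $K$ with at most $p$ edges, add this path to $B$. The final set $B$ is connected and satisfies

$$|B\setminus U|\le pqk,\qquad |B|\le p\mu+pqk\le10d^2p^3k.$$

Let $K'$ be a component of $K\setminus B$. Its complement is connected, and every edge of $\partial K'$ ends in $B$. By the stopping rule, the crossings of $K'$ and the ends in $K'$ of these edges avoid $Z$. Hence those ends all lie in one component $\Omega$ of $\mathcal H-Z$. The opposite ends lie in $(\Omega\cap U)\cup Z\cup(B\setminus U)$, so

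$$|\partial K'|\le d\left(\frac{p\mu}{q}+qk+pqk\right)\le\frac\mu2+4d^2p^2k=\mu.$$

One can therefore make $B$ a part and repeat the construction in each $K'$. To begin, make any single vertex a part and let $K$ range over the components of the rest. ■

*Theorem 3:* If the 2-connected network $\mathcal G$ is plane and each mesh has at most $\ell$ lines, then

$$\frac{w}{42}\le\lambda(\mathcal G)\le10\,\ell^3\Delta^4(w+1).\tag{5}$$

No bound on the outer face is required.

*Proof of the lower bound:* A planar graph with no $r\times r$ grid minor has treewidth at most $6r-5$ [21]. Hence Lemma 3 applies with $k=\lfloor w/18\rfloor$ whenever $k\ge3$. It follows that $\lambda(\mathcal G)\ge\max\{3,(w-17)/36\}\ge w/42$.

*Proof of the upper bound:* Let $\mathcal H$ be the dual graph of $\mathcal G$ with the outer face removed. It is connected and has degrees at most $\ell$. The faces around a bus form a dual cycle of length at most $\Delta$, and the cycles arising from interior buses span the cycle space of $\mathcal H$. Replacing each bus in a bag by its incident meshes gives a tree decomposition of $\mathcal H$ with bags of size at most $\Delta(w+1)$. By Lemma 4, $\mathcal H$ has a connected tree-partition with parts of size at most $s=10\ell^2\Delta^4(w+1)$.

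*Step 1: Regions.* In the tree of parts, let $\mathcal T_0$ be the smallest subtree containing every part that is adjacent to the outer face in the dual graph. The *region* of a part of $\mathcal T_0$ consists of that part, taken as the root, and all branches attached to it that contain no part of $\mathcal T_0$. Each region is connected. Its complement in the dual graph is also connected, because each remaining branch contains a part adjacent to the outer face.

List the meshes of each region part by part, with parents before children, so that every mesh is adjacent to an earlier mesh or to a face outside the region. This is possible because the parts are connected.

*Step 2: Basis.* For a mesh $F$, consider the subgraph of $\mathcal H$ induced by $F$ and the later meshes of its region. Let $R_F$ be the component containing $F$. By the choice of the order, the complement of $R_F$ in the dual graph is connected. Thus the lines separating $R_F$ from its complement form a cycle $C_F$. This cycle is the sum of the boundaries of $F$ and of some later meshes, so the cycles $C_F$ form a basis.

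Let $B$ be the part containing $F$. The set $R_F$ consists of meshes of $B$ and of entire branches below $B$ in the region. These branches are adjacent only to $B$. Hence every line of $C_F$ borders a mesh of $B$, and $C_F$ has length at most $\ell s$.

*Step 3: Faithfulness.* Declare the first mesh $F'$ of each component of $R_F\setminus\{F\}$ to be a child of $F$. That component equals $R_{F'}$. This arranges each region into a tree rooted at its first mesh. Join the roots according to $\mathcal T_0$, and assign to $F$ the bus set of $C_F$ as a bag. By Fact 1, it suffices to show that this is a tree decomposition.

Every line lies on a cycle, and hence on a basis cycle. Now let $\Phi$ be the dual cycle of faces around a bus $v$. Then $v$ lies on $C_F$ exactly when $R_F$ contains some but not all of $\Phi$. There are two cases:

- No region contains all of $\Phi$. In each region meeting $\Phi$, the bags containing $v$ form a subtree that includes the root. These regions form a subtree of $\mathcal T_0$, since the meshes in $\Phi$ are connected in $\mathcal H$.
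- One region contains $\Phi$. Let $F$ be the first mesh of $\Phi$. Then $\Phi\subseteq R_F$, and the connected set $\Phi\setminus\{F\}$ lies in $R_{F'}$ for a single child $F'$. The bags containing $v$ belong to those meshes $F''$ at or below $F'$ for which $R_{F''}$ meets $\Phi$.

In both cases, the bags containing $v$ form a subtree. ■

The best chordal extension has a largest clique of size $w+1$. For fixed $\Delta$ and $\ell$, Theorem 3 says that actual cycles of the network achieve the same order, and that no faithful basis does better. The constants have not been optimized. Without planarity, the following weaker bound holds.

*Theorem 4:* Assume that the cycles of length at most $\ell$ span the cycle space of the 2-connected network $\mathcal G$, and put $s=10\Delta^2\ell^3(w+1)$. Then

$$\lambda(\mathcal G)\le s(\Delta s)^{\ell+2\Delta s}.\tag{6}$$

Consequently, in a family of 2-connected networks with bounded degrees, $\lambda$ is bounded if and only if the treewidth is bounded and cycles of bounded length span the cycle spaces.

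*Proof:* Take a connected tree-partition of $\mathcal G$ from Lemma 4, rooted at a single-bus part $\{v_0\}$. The *depth* of a bus is the depth of its part. Let $C_0$ be a cycle of length at most $\ell$ through $v_0$.

The construction processes pairs $(C,K)$, where $K$ is a component of the buses not yet used and all outside neighbors of $K$ lie on the cycle $C$. Initially $C=C_0$. By 2-connectivity, $K$ has at least two neighbors, and they divide $C$ into arcs. Choose an arc $A$ containing a bus of least depth on $C$. Join the ends of $A$ by a path $P$ whose interior is nonempty and lies in $K$, chosen to meet as few parts as possible. Replace $A$ by $P$ to obtain a cycle $C'$. Then process $(C',K')$ for each component $K'$ of $K\setminus P$. This is legitimate because $C'$ contains $P$ and all neighbors of $K$.

The cycles, arranged in the tree of this recursion, form a tree decomposition. Indeed, each bus is introduced once and never returns after being dropped, and each line is covered when its later end is introduced. Each new cycle contains a new bus, so the cycles are linearly independent. Complete them to a basis with cycles of length at most $\ell$. By Fact 1, this basis is faithful.

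To bound the lengths, follow one branch $C_0,C_1,\dots,C_j$ of the recursion. It has two properties:

a) The least depth on the cycle never decreases. Indeed, a bus of $K$ can be joined to $v_0$ through buses no deeper than itself, and such a path contains a neighbor of $K$, which lies on $C$.

b) A part and one of its children are never first met in the same step. The parts already met form a subtree containing the root. If $P$ meets a new part $B$, then $B$ and all its descendants lie in $K$. Rerouting $P$ inside $B$, between its first and last visits to $B$, avoids these descendants. By minimality, $P$ already avoids them.

The parts met by $C_j$ form a subtree. Let $B_0,B_1,\dots,B_h$ be a descending chain from its top, and suppose that $h\ge\ell$. The parts $B_\ell,\dots,B_h$ are not met by $C_0$, and by (b) they are first met in distinct steps. In each of these steps, the cycle $A\cup P$ also contains a bus no deeper than $B_0$, by (a). It therefore uses a line between $B_0$ and $B_1$.

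There are at most $\Delta s$ such lines. Along the branch, each is added at most once and removed at most once. Hence $h<\ell+2\Delta s$. Every part has at most $\Delta s$ children, which gives (6).

For the last assertion, sufficiency follows from (6). Conversely, a faithful basis spans the cycle space, and a bound on $\lambda$ excludes a fixed grid minor by Lemma 3. Excluding a fixed grid minor bounds the treewidth [21]. ■

*Remark 1:* The degree bound cannot be dropped from Theorem 3 or Theorem 4. A wheel with $3t$ rim buses has treewidth 3 and triangular meshes. Three rim arcs of $t$ buses each form a triad, and a cycle meeting all three contains one of them entirely. Lemma 2 gives $\lambda>t$.

### E. Arbitrary Bases

It will now be shown that the efficient test of Theorem 1 does not extend to all bases unless P = NP. The first step converts an arbitrary family of sets into a cycle basis.

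*Lemma 5:* Let $X_1,\dots,X_s$ be vertex sets of a graph $\mathcal H$ such that every vertex and every edge lies in one of them. One can construct in polynomial time a network $\mathcal G\supseteq\mathcal H$ and a cycle basis with the following properties:

i) If $\{X_1,\dots,X_s\}$ is faithful for $\mathcal H$, then the basis is faithful.

ii) If $\{X_1,\dots,X_s\}$ misses a triad of $\mathcal H$, then so do the blocks.

*Proof:* Let $\mathcal H$ have $h$ vertices and put $r=s+h+2$. Form $\mathcal G$ by adding a clique $Z=\{z_0,\dots,z_r\}$ joined to every vertex of $\mathcal H$. For $t=1,\dots,s$, take the cycle

$$z_0,\ z_{t+1},z_t,\dots,z_1,\ z_{t+2},z_{t+3},\dots,z_r,\ z_0$$

and insert the vertices of $X_t$ into distinct lines $(z_j,z_{j+1})$ with $j\ge s+2$. The resulting cycle $C_t$ has bus set $X_t\cup Z$. It is the only one of these cycles that uses the line $(z_1,z_{t+2})$.

In the fundamental basis of the star at $z_0$, replace the triangle of this line with $C_t$, for each $t$. The result is still a basis, since $C_t$ is the replaced triangle plus a combination of retained triangles. The vertices of $\mathcal H$ in any block lie in a single set $X_t$, which proves (ii).

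For (i), let $\mathbf W$ be positive semidefinite on all blocks. List $Z$ first and write

$$\mathbf W=\begin{bmatrix}\mathbf W(Z)&\mathbf E\\ \mathbf E^*&\mathbf M+\mathbf E^*\mathbf W(Z)^{+}\mathbf E\end{bmatrix}$$

where $^+$ denotes the pseudoinverse. Since $\mathbf W(X_t\cup Z)\succeq0$ for every $t$, the columns of $\mathbf E$ lie in the range of $\mathbf W(Z)$, and $\mathbf M(X_t)\succeq0$. Hence $\mathbf M$ matches some $\mathbf M'\succeq0$ on $\mathcal H$. Replacing $\mathbf M$ by $\mathbf M'$ gives a positive semidefinite matrix that matches $\mathbf W$ on $\mathcal G$. ■

*Theorem 5:* It is NP-hard to distinguish a cycle basis whose blocks miss a triad from a faithful one. In particular, deciding faithfulness is coNP-hard.

*Proof:* A label cover instance has disjoint sets of variables $I_1$ and $I_2$, an alphabet $\Sigma$, and constraints $R_{uv}\subseteq\Sigma^2$ on certain pairs $(u,v)\in I_1\times I_2$. For a suitable fixed alphabet, it is NP-hard to distinguish the following cases [22], [23]:

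- *Case (i):* Some labeling satisfies all constraints.
- *Case (ii):* Every labeling satisfies less than a quarter of them.

For $j=1,2$, take a path with one edge $(a_u,a_u')$ for each $u\in I_j$, and call its vertices *junctions*. Replace that edge by $|\Sigma|$ paths of length two, with middle vertices $(u,\sigma)$ for $\sigma\in\Sigma$. Let $U_j$ be the vertex set of the resulting chain. Add a vertex $o$ and three *connecting edges*: from $o$ to the start of the first chain, from its end to the start of the second chain, and from the end of the second chain to $o$. Call this graph $\mathcal H$.

Consider the family consisting of $U_1\cup U_2$, $U_1\cup\{o\}$, $U_2\cup\{o\}$ and all sets

$$\{o\}\cup(\{u\}\times\Sigma')\cup(\{v\}\times\Sigma'')\tag{7}$$

where $(u,v)$ carries a constraint, $|\Sigma'|=|\Sigma''|=2$, and $(\Sigma'\times\Sigma'')\cap R_{uv}=\emptyset$. By Lemma 5, it suffices to show that this family misses a triad in Case (i) and is faithful in Case (ii).

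In Case (i), keep in each chain only the junctions and the middle vertices selected by a satisfying labeling. The two resulting paths and $\{o\}$ form a triad. None of the first three sets of the family meets all of it. Neither does a set (7), because the selected pair of labels belongs to $R_{uv}$.

In Case (ii), let $\mathbf W$ be positive semidefinite on every set of the family. Define two kinds of convex sets:

- $D_{u\sigma}$ is the set of complex numbers that, placed in entry $(a_u,a_u')$, make the Hermitian submatrix of $\mathbf W$ on $\{a_u,(u,\sigma),a_u'\}$ positive semidefinite.
- $\Omega$ is the set of vectors $\zeta=(M_{a_ua_u'})_u$, where $\mathbf M\succeq0$ is indexed by $o$ and the junctions, and agrees with $\mathbf W$ on the diagonal and on the connecting edges.

Given subsets $\Sigma_u\subseteq\Sigma$, consider the system

$$\zeta\in\Omega,\qquad \zeta_u\in D_{u\sigma}\quad\text{for all }u\text{ and all }\sigma\in\Sigma_u.\tag{8}$$

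First let every $\Sigma_u$ have two elements. Some constraint satisfies $(\Sigma_u\times\Sigma_v)\cap R_{uv}=\emptyset$, since otherwise a random labeling from these subsets would satisfy at least a quarter of the constraints on average. Let $Y$ be the corresponding set (7).

Delete from $\mathcal H$ all middle vertices whose labels lie outside the chosen subsets. Removing $Y$ splits the remaining graph into three stretches. Together with their neighbors in $Y$, these lie in $U_1\cup\{o\}$, $U_1\cup U_2$ and $U_2\cup\{o\}$, respectively. They form a tree decomposition with central bag $Y$. By Fact 1, $\mathbf W$ matches a positive semidefinite matrix on this subgraph, and the entries of that matrix solve (8).

Now enlarge the subsets to $\Sigma$, one variable at a time. Assume that (8) is solvable whenever the earlier variables have the whole alphabet and all others have arbitrary pairs. Let $u$ be the next variable, and fix the pairs of the later variables. Let $\Omega_u$ be the convex set of values of $\zeta_u$ allowed by (8) when the conditions $\zeta_u\in D_{u\sigma}$ are omitted.

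By assumption, $\Omega_u$ and any two sets $D_{u\sigma}$ have a common point. Any three sets $D_{u\sigma}$ contain $W_{a_ua_u'}$, because $\mathbf W(U_1\cup U_2)\succeq0$. Helly's theorem states that finitely many convex sets in the plane have a common point if every three do. Hence (8) remains solvable with $\Sigma_u=\Sigma$.

In the end, (8) has a solution with $\Sigma_u=\Sigma$ for all $u$. Replace the entries of $\mathbf W$ on $o$ and the junctions by the corresponding matrix $\mathbf M$. The new matrix matches $\mathbf W$ on $\mathcal H$. It is positive semidefinite on that vertex set and on every triple $\{a_u,(u,\sigma),a_u'\}$. These sets form a tree decomposition of $\mathcal H$, so Fact 1 completes the proof. ■

For a fundamental basis, faithfulness is always certified by a chordal extension whose cliques lie in blocks. By Theorem 5, arbitrary faithful bases admit no polynomially checkable certificates of any kind, unless NP = coNP.

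## IV. EXAMPLES

*Example 1:* Consider four pairwise connected buses with unit voltage magnitudes, no shunts, no power limits, the cost $P_{G_1}+2P_{G_2}+3P_{G_3}+2P_{G_4}$, and

$$y_{12}=20-60\mathrm i,\qquad y_{23}=12-60\mathrm i,\qquad y_{13}=15-30\mathrm i,$$

$$y_{14}=\tfrac{\sqrt3}{3}-\mathrm i,\qquad y_{24}=\tfrac12-\mathrm i,\qquad y_{34}=\tfrac{\sqrt3}{5}-\mathrm i.$$

Put $\theta=(30^\circ,0,-30^\circ,0)$ and $W_{lm}=M_{lm}e^{(\theta_l-\theta_m)\mathrm i}$. By (2), the cost is a constant plus $\kappa J(\mathbf M)$. Here $J$ is given by (3) for the cycle $1,2,3$, with $\kappa=60\sqrt2\cos15^\circ$, $\beta=\tan15^\circ$ and $\varepsilon=2/\kappa$. Hence the duality gap is zero and the angles $\theta$ are optimal.

Take as a basis the three triangles through bus 4. The matrix $\widehat{\mathbf M}$ of Lemma 2 shows that the value of ROPF 2 is below the true optimum by at least

$$180\sqrt2\,(1-\cos15^\circ)-6>2.67.$$

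The rank test therefore reports a gap that does not exist.

*Example 2:* Number the buses of the $3\times3$ grid row by row. Its four meshes miss the triad $\{1,2,3\}$, $\{6,9,8\}$, $\{7,4\}$. Since the maximal cliques are the lines, this also shows that the equivalence asserted in [8] does not hold in general. In contrast, the path $1,2,3,6,5,4,7,8,9$ is a depth-first search tree. Its fundamental cycles have lengths 4, 4, 6 and 6, and they form a faithful basis. On the $r\times r$ grid, the analogous path gives a faithful basis with cycles of length at most $2r$.

*Example 3:* Consider two IEEE systems [24]. In the 14-bus system, eliminate the buses $8,1,3,7,2,5,4,10,11,12,13,14$ in this order, each time joining the neighbors of the eliminated bus. No bus has more than two neighbors when it is eliminated. The network is thus series–parallel, and all its bases are faithful.

In the 30-bus system, the buses $10,12,15,24$ are joined by the six internally disjoint paths

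$$(12,15),\quad(15,23,24),\quad(10,22,24),\quad(10,17,16,12),$$

$$(10,20,19,18,15),\quad(12,4,6,28,27,25,24).$$

This topology has a $K_4$ minor, so some of its bases fail the rank test for suitable data. No such failure is claimed for the benchmark data.

## V. CONCLUSIONS

The cycle relaxation of [1] depends on the choice of the cycle basis. This choice is immaterial for all data exactly when the network is series–parallel. On any network, a depth-first search gives a basis that is as strong as the full SDP relaxation, and any other fundamental basis can be tested in polynomial time. For arbitrary bases the test is coNP-hard. On 2-connected planar networks with bounded degrees and mesh lengths, the required cycle length is of the order of the treewidth. Whether the bound (6) for nonplanar networks can be made polynomial is left open.
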